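# Distributed Conjugate Gradient Method via Multilevel Sample Routing: A Cube-Root Law for Regression on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized least squares over a known network of $N$ agents with diameter $D$. Each link carries one vector per round, and the data may be placed adversarially. Let $\kappa$ bound the ratio of the trace of each local Hessian to the regularization parameter. We give a preconditioned conjugate gradient method in which the agents forward random samples of their observations toward a root agent. Up to logarithmic factors, it takes $D+(D^2\kappa)^{1/3}$ rounds on every connected graph, and $D+D(\kappa/N)^{1/3}$ rounds on grids of dimension at most three. When there are sufficiently many unknowns, we prove a matching lower bound on these grids for all coordinate-free algorithms, including those that exchange data. The upper bounds extend to smooth losses, such as the Huber and logistic losses, at the cost of an arbitrarily small power of $D$.

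## I. Introduction

In distributed state estimation, a group of agents fits a common parameter to observations that each agent collects locally. The conjugate gradient (CG) method suits such problems because it benefits from the decay of the Hessian's eigenvalues. However, each CG iteration uses the data of all agents, so a direct implementation crosses the network once per iteration.

Shorinwa and Schwager [1] sought to retain the speed of CG with only neighbor-to-neighbor exchanges in each iteration. They tested their method, DC-Grad, on least-squares and Huber estimation, and found that it behaves much like gradient tracking. This leaves a basic question: *can a network solve an estimation problem in about as many rounds as centralized CG takes iterations, plus the time to cross the network?*

We consider regression with bounded observations. The observation matrix of each agent has squared Frobenius norm at most $L$, the regularization parameter is $\mu$, and $\kappa=L/\mu$. We assume no similarity between agents and no randomness in the data. On this class, centralized CG takes $\tilde O(\kappa^{1/3})$ iterations, so its direct implementation takes $\tilde O(D\kappa^{1/3})$ rounds. Our results are as follows.

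1. For least squares, a multilevel preconditioned CG method takes $\tilde O(D+(D^2\kappa)^{1/3})$ rounds on every connected graph. On grids of dimension at most three, it takes $\tilde O(D+D(\kappa/N)^{1/3})$ rounds.
2. For general smooth losses, the same bounds hold with an extra factor $D^{1/Q}$, for any fixed positive integer $Q$.
3. On these grids, with at least $4\lceil(N^2\kappa)^{1/3}\rceil$ unknowns, every coordinate-free algorithm needs $\Omega(D+D(\kappa/N)^{1/3})$ rounds. Such an algorithm may use arbitrary local computation and may send its data, but its behavior must commute with rotations of the parameter space.

Thus a cubic grid attains $\tilde O(D+\kappa^{1/3})$ rounds, whereas no coordinate-free algorithm does so on a path or a square grid.

Unlike DC-Grad, our method uses a root agent and discloses sampled observations. It also assumes exact arithmetic and knowledge of the graph, $L$, and $\mu$.

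## II. Related Work

Gradient-tracking methods converge linearly with constant step-sizes [2]. For general smooth, strongly convex objectives, the optimal number of rounds is the *product* of a network factor and the square root of the condition number [3], [4]. The corresponding lower bounds confine the iterates to spans of locally computed vectors. They do not cover algorithms that send observations. Bandwidth constraints are studied in [5], and the total number of bits for regression with a coordinator is studied in [6].

The effect of a few large eigenvalues on CG is classical [7]. Preconditioning with a subsample underlies DANE [8], DiSCO [9], and SPAG [10]. Hendrikx et al. [10] propose sending such a subsample to a server, and Zhu and Ye [11] study data sharing for preconditioned CG. Our bound for general graphs essentially balances the guarantee of [10] against the time needed to deliver the sample. On square and cubic grids, this single-level strategy loses a power of $D$.

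Our preconditioner combines multilevel sampling [12] with the polynomial recursion of algebraic multilevel iteration [13], written as a scaled Newton step for the inverse [14]. For non-quadratic losses, we use accelerated proximal steps [15], a stability argument [16], and the noise-based reuse of samples due to Jin et al. [17]. The new algorithmic ingredient is the placement of the levels in the network.

Rotation-invariant ensembles yield lower bounds on the total number of matrix–vector products needed to solve a linear system [18], [19]. We need a different statement, which bounds the number of *alternations* between two matrices even when a constant fraction of each may be queried. We then combine distance with cut size, as in [20]. To our knowledge, this alternation bound and the resulting round complexity are new.

## III. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$, without subscripts, denote positive constants that may change between occurrences.

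The agents form a connected undirected graph $\mathcal G$ with $N\ge2$ vertices and diameter $D$. In each synchronous round, an agent may send each neighbor one *packet*, consisting of a vector in $\mathbb R^n$ and $O(1)$ scalars. Local computation is exact and free. The agents know $\mathcal G$ and share a random seed that is independent of the data.

**Definition 1 (Funnel).** Let $1\le\ell\le N$, $w\ge1$, and $J=\lfloor\log_2\ell\rfloor+1$. A *funnel of length $\ell$ and width $w$* consists of a root agent and, for each level $j=0,\dots,J$, one simple path starting at each agent, such that:

1. each level-$j$ path has length at most $\ell$ and ends within distance $2^{-j}\ell$ of the root;
2. each edge lies on at most $4^jN/w$ level-$j$ paths.

The level-$J$ paths end at the root, so every agent is within distance $\ell$ of it. We use two examples.

- *Any connected graph.* Shortest paths to any root give $\ell=D$ and $w=1$.
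- *Grids of dimension at most three.* Let the vertex set be $\prod_{a=1}^3\{0,\dots,N_a-1\}$, with $N_1\ge N_2\ge N_3\ge1$ and the root at the origin. Route agent $i$ to $\lfloor i/2^j\rfloor$, changing its coordinates in order. An edge in direction $a$ lies on at most $2^{j(a-1)}N_a\le4^jN_1$ paths. Hence $\ell=D$ and $w=N/N_1$.

The *state* of an agent is a list of vectors and scalars, initially its data and the seed. In each round, the agent draws a new state and its outgoing packets from a law that depends on its current state. It then appends the packets that it receives. Its output is a designated vector of its final state.

**Definition 2 (Coordinate-Free Algorithm).** An algorithm is *coordinate-free* if applying an orthogonal map to all vectors in an agent's state transforms the law of its next draw by the same map, leaving scalars unchanged.

Linear combinations, inner products, gradients, exact local minimization, isotropic noise, and forwarding observations are all coordinate-free. So are DC-Grad, gradient tracking, and consensus ADMM, when initialized at zero. Coordinatewise compression and shared random projections are not.

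## IV. Problem Formulation and the Centralized Conjugate Gradient Method

We consider the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^Nf_i(x)+\frac\mu2\|x\|^2,\qquad f_i(x)=\sum_l\phi_{il}(c_{il}^{\mathsf T}x),\tag{1}
$$

where agent $i$ holds the finitely many observations $(c_{il},\phi_{il})$.

**Assumption 1.** Each $\phi_{il}$ is convex, has a 1-Lipschitz derivative, and is specified by $O(1)$ scalars. Moreover, $\sum_l\|c_{il}\|^2\le L$ for every $i$, where $L\ge\mu>0$ are known.

The ratio $\kappa=L/\mu$ measures a trace. For least squares, the trace of a local Hessian exceeds its largest eigenvalue by a factor of at most the number of local observations.

An algorithm has *accuracy* $\epsilon\in(0,1/2]$ if, on every instance, each agent outputs $x_i$ with $\mathbb E\|x_i-x^\star\|^2\le\epsilon^2\|x^\star\|^2$. Here $x^\star$ minimizes (1). We set $\Lambda=\ln(nN\kappa/\epsilon)$, and $\tilde O$ hides powers of $\Lambda$.

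In *least squares*, $\phi_{il}(t)=\frac12(t-y_{il})^2$. The Hessian of $f$ is then $A=H+\mu I$, where $H=\frac1N\sum_{i,l}c_{il}c_{il}^{\mathsf T}$ and $\operatorname{tr}H\le L$. Let $B\succ0$ be a preconditioner and write $g^{(k)}=\nabla f(x^{(k)})$. CG starts from $x^{(0)}=0$ and $s^{(0)}=-Bg^{(0)}$, and iterates

$$
\begin{aligned}
x^{(k+1)}&=x^{(k)}+\alpha^{(k)}s^{(k)},&\alpha^{(k)}&=\frac{\langle g^{(k)},Bg^{(k)}\rangle}{\langle s^{(k)},As^{(k)}\rangle},\\
s^{(k+1)}&=-Bg^{(k+1)}+\beta^{(k)}s^{(k)},&\beta^{(k)}&=\frac{\langle g^{(k+1)},Bg^{(k+1)}\rangle}{\langle g^{(k)},Bg^{(k)}\rangle}.
\end{aligned}\tag{2}
$$

If $B^{1/2}AB^{1/2}$ has condition number $\chi$, the standard estimate gives

$$
\|x^{(k)}-x^\star\|\le2\sqrt{1+\kappa}\;e^{-2k/\sqrt\chi}\,\|x^\star\|.\tag{3}
$$

At most $\kappa^{1/3}$ eigenvalues of $H$ exceed $\mu\kappa^{2/3}$. Spending one iteration on each shows that CG with $B=I$ takes $O(\kappa^{1/3}\Lambda)$ iterations [7].

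## V. Distributed Conjugate Gradient Method

A *sample* is a random function $h$, drawn as follows. The seed selects a uniformly random agent $i$, called the *origin*. That agent selects observation $l$ with probability $\|c_{il}\|^2/L$ and sets

$$
h(x)=\frac{L}{\|c_{il}\|^2}\,\phi_{il}(c_{il}^{\mathsf T}x).
$$

With the remaining probability, it sets $h=0$. A sample fits in one packet, is convex and $L$-smooth, and has mean $\frac1N\sum_if_i$. For least squares, its Hessian is $aa^{\mathsf T}$, where $\|a\|^2\le L$ and $\mathbb E[aa^{\mathsf T}]=H$.

One could send $k$ samples to the root and precondition with them. This takes about $k+D\sqrt{\kappa/k}$ rounds, however wide the network is, because the links at the root are a bottleneck. We instead leave large sets of samples far from the root. Each successive set is four times smaller, is stored twice as close, and is consulted twice as often. Every level then has the same budget of rounds.

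Given a funnel, define

$$
\mathcal T=\ell+\Big(\frac{\ell^2\kappa}{w}\Big)^{1/3},\qquad\sigma=\mu\max\Big\{1,\Big(\frac{\kappa}{w\ell}\Big)^{2/3}\Big\}.
$$

These choices ensure that

$$
\frac{L}{\sigma w}\le\mathcal T,\qquad\ell\sqrt{\sigma/\mu}\le\mathcal T.\tag{4}
$$

Level $j$ holds $k_j=\lceil CJ^2\Lambda L/(4^j\sigma)\rceil$ independent samples, with $C$ sufficiently large. Let $H_j$ be their average Hessian, and let $A_j=H_j+4^j\sigma I$.

Set $\tau=1+1/J$, $B_J=A_J^{-1}$, and $\gamma_J=1$. For $j=J-1,\dots,0$, define

$$
t_j=\frac{\gamma_{j+1}}{4\tau^2},\qquad\tilde B_j=\frac{B_{j+1}}{\tau(1+t_j)},\qquad B_j=4\tilde B_j-4\tilde B_jA_j\tilde B_j,\qquad\gamma_j=\frac{4t_j}{(1+t_j)^2}.\tag{5}
$$

These matrices are applied recursively and are never transmitted.

> **Algorithm 1: Funnel-CG**
>
> 1. For each $j$, send the level-$j$ samples to the ends of their origins' level-$j$ paths.
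> 2. The root runs $\lceil C\Lambda\sqrt{J\sigma/\mu}\rceil$ iterations of (2) with $B=B_0$, stopping if the gradient vanishes. It obtains each gradient, and each product with $A$ or $A_j$, by a broadcast and a summation on a shortest-path tree.
> 3. The root projects its result onto the ball of radius $\|\nabla f(0)\|/\mu$ about zero, and broadcasts it.

If Step 1 exceeds the time allowed by Lemma 1 below, or if (2) divides by zero, the agents output zero.

The ball in Step 3 contains $x^\star$ and has radius at most $(1+\kappa)\|x^\star\|$. The relative error therefore never exceeds $3\kappa$. To obtain accuracy $\epsilon$, it suffices to reach relative error $\epsilon/2$ with probability at least $1-\delta$, where $\delta=\epsilon^2/(18\kappa^2)$.

## VI. Convergence Analysis and Optimality

We first bound the cost of placing the samples and the quality of the preconditioner.

**Lemma 1.** *Fix a constant $C'$. Except with probability $e^{-C'\Lambda}$, $k$ samples with independent uniform origins can be delivered along level-$j$ paths in $O(\ell+\Lambda+k\min\{1,4^j/w\})$ rounds.*

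*Proof.* See Appendix A.

**Lemma 2.** *For least squares, with probability at least $1-\delta/2$, the matrix $B_0$ is positive definite and $B_0^{1/2}AB_0^{1/2}$ has condition number $O(J\sigma/\mu)$. The root can apply $B_0$ in $2J\ell$ rounds.*

*Proof.* See Appendix B.

**Theorem 1 (Least Squares).** *Suppose that Assumption 1 holds and that $\mathcal G$ has a funnel of length $\ell$ and width $w$. For least squares, Funnel-CG is coordinate-free and has accuracy $\epsilon$ after*

$$
O\Big(J^3\Lambda\Big[\ell+\big(\ell^2\kappa/w\big)^{1/3}\Big]\Big)\ \text{rounds}.
$$

*Proof.* See Appendix C.

For other losses, we keep the placement rule and replace (2) and (5) by nested proximal iterations.

**Theorem 2 (Smooth Losses).** *Suppose that Assumption 1 holds and that $\mathcal G$ has a funnel of length $\ell$ and width $w$. For each fixed integer $Q\ge1$, a coordinate-free algorithm has accuracy $\epsilon$ after*

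$$
O_Q\Big(\ell^{1/Q}\Lambda^{2Q}\Big[\ell+\big(\ell^2\kappa/w\big)^{1/3}\Big]\Big)\ \text{rounds}.
$$

*Proof.* The algorithm and its analysis are in Appendix D.

The lower bound rests on the following lemma.

**Lemma 3.** *Let $U,V$ be independent Haar-distributed $m\times m$ unitary matrices. Define $W(p,q)=(Vq,U^*p)$ on $\mathbb C^m\times\mathbb C^m$. Let $e$ be the first standard basis vector, and let $0<\rho\le1-1/m$.*

*Consider a randomized procedure with $R$ phases. In each phase, it adaptively queries matrix–vector products either with $U,U^*$ only or with $V,V^*$ only. It makes at most $m/200$ queries of each kind in total. If $\mathcal F$ is generated by its coins and the answers, then*

$$
\mathbb E\big\|\mathbb E[(I-\rho W)^{-1}e\mid\mathcal F]\big\|^2\le1+CR.
$$

*The same bound holds with $W^*$ in place of $W$.*

*Proof.* See Appendix E.

The vector $(I-\rho W)^{-1}e$ has mean squared norm $1/(1-\rho^2)$. By Lemma 3, each phase explains only a constant amount of it, even if the phase uses a number of queries proportional to $m$.

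**Theorem 3 (Lower Bound).** *Let $\mathcal A$ and $\mathcal B$ be sets of $\theta N>0$ agents each, at distance $\Delta\ge2$. Suppose that at most $w$ edges leave each set, and that $n\ge4\lceil(\theta w^2\Delta^2\kappa)^{1/3}\rceil$. Every coordinate-free algorithm with accuracy $1/2$ for least squares under Assumption 1 needs*

$$
\Omega\Big(D+\big(\theta\Delta^2\kappa/w\big)^{1/3}\Big)\ \text{rounds}.
$$

*This remains true if packets may contain arbitrarily many scalars.*

*Proof.* See Appendix F.

## VII. Comparison on Grid Networks

**Corollary 1.** *Consider a grid of dimension at most three with longest side $N_1\ge3$, and let $n\ge4\lceil(N^2\kappa)^{1/3}\rceil$. Under Assumption 1, the optimal number of rounds for least squares among coordinate-free algorithms is, up to powers of $\Lambda$,*

$$
D+D\,(\kappa/N)^{1/3}.
$$

*Proof.* Note that $N_1-1\le D\le3N_1$. For the upper bound, apply Theorem 1 with $\ell=D$ and $w=N/N_1$.

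For the lower bound, let $\mathcal A$ and $\mathcal B$ be the first and last $\lfloor N_1/3\rfloor$ slices along the longest side. Theorem 3 applies with $\theta\ge1/5$, $w=N/N_1$, and $N_1/3+1\le\Delta\le N_1$. ∎

Table I compares worst-case guarantees. We report no simulations.

**Table I.** Rounds for least squares under Assumption 1, up to logarithmic factors.

| Method | Path | Square grid | Cubic grid |
|---|---|---|---|
| Accelerated gradient on a tree [3] | $N\kappa^{1/2}$ | $N^{1/2}\kappa^{1/2}$ | $N^{1/3}\kappa^{1/2}$ |
| CG on a tree | $N\kappa^{1/3}$ | $N^{1/2}\kappa^{1/3}$ | $N^{1/3}\kappa^{1/3}$ |
| All samples sent to the root | $N+N^{2/3}\kappa^{1/3}$ | $N^{1/2}+N^{1/3}\kappa^{1/3}$ | $N^{1/3}+N^{2/9}\kappa^{1/3}$ |
| Funnel-CG, and the coordinate-free lower bound | $N+N^{2/3}\kappa^{1/3}$ | $N^{1/2}+N^{1/6}\kappa^{1/3}$ | $N^{1/3}+\kappa^{1/3}$ |

In particular, when $\kappa\le N$, the problem is solved on these grids in $\tilde O(D)$ rounds. This is within logarithmic factors of the time needed to compute a single average.

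## VIII. Conclusion

We determined, up to logarithmic factors, the round complexity of high-dimensional least squares with bounded observations on grids of dimension at most three, among coordinate-free algorithms. On a cubic grid, the diameter is added to the worst-case iteration bound of centralized CG. On paths and square grids, a power of the diameter must multiply it.

Our lower bound does not cover algorithms that use a shared coordinate system, and our bounds need not match on other graphs. We also do not know whether the factor $\ell^{1/Q}$ in Theorem 2 can be removed.

## Appendix

### A. Proof of Lemma 1

The number of samples using a given edge is binomial with mean at most $\lambda=k\min\{1,4^j/w\}$. It exceeds $t\ge6\lambda$ with probability at most $2^{-t}$. By a union bound over at most $N^2$ edges, all loads are $O(\lambda+\Lambda)$, except with probability $e^{-C'\Lambda}$.

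Packets on simple paths of length at most $\ell$, with edge loads at most $t$, can be scheduled in $O(t+\ell)$ rounds [21]. The paths depend only on the seed, so all agents can compute the same schedule. ∎

### B. Proof of Lemma 2

Let $\bar A_j=H+4^j\sigma I$ and $r=L/(4^j\sigma)$. For a sample with Hessian $aa^{\mathsf T}$, the matrix $Y=\bar A_j^{-1/2}aa^{\mathsf T}\bar A_j^{-1/2}$ satisfies $0\preceq Y\preceq rI$ and $\mathbb EY^2\preceq rI$.

By the matrix Bernstein inequality [22], the mean of $k_j$ copies of $Y$ differs from $\mathbb EY$ by more than $\eta\le1$ with probability at most $2n\exp(-k_j\eta^2/(3r))$. Take $\eta=1/(2J+1)$, so that $(1+\eta)/(1-\eta)=\tau$. With probability at least $1-\delta/2$,

$$
(1-\eta)\bar A_j\preceq A_j\preceq(1+\eta)\bar A_j\qquad\text{for all }j.
$$

Since $\bar A_j\preceq\bar A_{j+1}\preceq4\bar A_j$, we obtain $A_j/\tau\preceq A_{j+1}\preceq4\tau A_j$.

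We show by downward induction that $\gamma_jA_j^{-1}\preceq B_j\preceq A_j^{-1}$. The case $j=J$ is immediate. The claim for $j+1$ gives

$$
t_jA_j^{-1}\preceq B_{j+1}/\tau\preceq A_j^{-1}.
$$

Hence $X=A_j^{1/2}\tilde B_jA_j^{1/2}$ has spectrum in $[t_j/(1+t_j),\,1/(1+t_j)]$. It follows that $A_j^{1/2}B_jA_j^{1/2}=4X(I-X)$ has spectrum in $[\gamma_j,1]$, as claimed.

Moreover,

$$
\frac1{\gamma_j}=\frac1{4t_j}+\frac12+\frac{t_j}4\le\frac{\tau^2}{\gamma_{j+1}}+1,
$$

so $1/\gamma_0\le(J+1)\tau^{2J}=O(J)$. Together with $A\preceq\bar A_0\preceq(\sigma/\mu)A$, this proves the bound on the condition number.

One application of $B_j$ uses two applications of $B_{j+1}$ and one of $A_j$. Applying $A_j$ takes at most $2\cdot2^{-j}\ell$ rounds, and $B_J$ is local to the root. The total for $B_0$ is at most $\sum_{j<J}2^j\cdot2\cdot2^{-j}\ell=2J\ell$. ∎

### C. Proof of Theorem 1

By (4), $k_j\min\{1,4^j/w\}\le CJ^2\Lambda\mathcal T+1$. Lemma 1 therefore places all levels in $O(J^3\Lambda\mathcal T)$ rounds, except with probability $\delta/2$.

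On the event of Lemma 2, estimate (3) gives relative error $\epsilon/2$ after $O(\Lambda\sqrt{J\sigma/\mu})$ iterations. Each iteration takes $O(J\ell)$ rounds, for a total of $O(J^{3/2}\Lambda\mathcal T)$ by (4). Step 3 then gives accuracy $\epsilon$.

The sampling probabilities depend only on norms, and all other operations commute with orthogonal maps. Hence the algorithm is coordinate-free. ∎

### D. Proof of Theorem 2

We first analyze one sampled step.

**Lemma 4.** *Let $h$ be a random convex $L$-smooth function, drawn from a finite set, with mean $F$. Let $q$ be a $\sigma'$-strongly convex quadratic. Put $\Psi=F+q$ and $\mathcal E=\Psi-\min\Psi$. Let $\hat F$ be the mean of $k\ge72L/\sigma'$ independent copies of $h$. For fixed $u$, the minimizer $\hat u$ of*

$$
\hat\Psi=\hat F+q+\langle\nabla F(u)-\nabla\hat F(u),\cdot\rangle\tag{6}
$$

*satisfies $\mathbb E\,\mathcal E(\hat u)\le\mathcal E(u)/8$.*

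*Proof.* Write $\tilde h=h-\langle\nabla h(u),\cdot\rangle$. Let $\hat u'$ be the minimizer after replacing the first sample $h_1$ by an independent copy $h_1'$, and let $d=\hat u'-\hat u$. Set $X=\|\nabla\tilde h_1(\hat u')\|$ and $X'=\|\nabla\tilde h_1'(\hat u)\|$. These two variables have the same law.

The two optimality conditions, followed by monotonicity of gradients, give

$$
\sigma'k\|d\|^2\le\langle\nabla\tilde h_1(\hat u)-\nabla\tilde h_1'(\hat u'),d\rangle\le\langle\nabla\tilde h_1(\hat u')-\nabla\tilde h_1'(\hat u),d\rangle.
$$

Thus $\|d\|\le(X+X')/(\sigma'k)$. Since $\mathbb E\hat\Psi(\hat u)\le\min\Psi$, symmetry and convexity yield

$$
\mathbb E\,\mathcal E(\hat u)\le\mathbb E[\Psi(\hat u)-\hat\Psi(\hat u)]=\mathbb E[\tilde h_1(\hat u')-\tilde h_1(\hat u)]\le\mathbb E[X\|d\|]\le\frac{2\,\mathbb EX^2}{\sigma'k}.
$$

Let $p$ minimize $\Psi$. For fixed $x$, smoothness and convexity give

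$$
\mathbb E\|\nabla h(x)-\nabla h(p)\|^2\le2L\big(F(x)-F(p)-\langle\nabla F(p),x-p\rangle\big)\le2L\,\mathcal E(x).
$$

Since $h_1$ is independent of $\hat u'$, we get $\mathbb EX^2\le4L(\mathbb E\,\mathcal E(\hat u)+\mathcal E(u))$. Therefore $\mathbb E\,\mathcal E(\hat u)\le\frac19(\mathbb E\,\mathcal E(\hat u)+\mathcal E(u))$. ∎

*Lists.* Constants may now depend on $Q$. Let $\zeta\in(0,1/4)$ be chosen below, and let $M=\lceil2\log_2(1/\zeta)\rceil$. For $a=0,\dots,Q$, put $j_a=\lceil aJ/Q\rceil$. Set $\sigma_0=\mu$, and $\sigma_a=4^{j_a}\sigma$ for $a\ge1$.

Build a tree of lists. At depth $0$ is the sample distribution itself. Each list at depth $a-1$ has $M$ children, each consisting of $\lceil72L/\sigma_a\rceil$ independent draws from its parent. Below depth $1$, the drawn indices come from the seed. Write $F_S$ for the mean function of a list $S$.

Every entry is a copy of a depth-$1$ sample. Send each sample that is used at depth $a$ once along its level-$j_a$ path. The index choices are independent of the origins. Lemma 1 and (4) therefore bound the delivery time by $O(M^Q\mathcal T+\Lambda)$, except with probability $\delta/2$.

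*The solver.* A *depth-$a$ problem* is $\Phi=F_S+q$, where $S$ has depth $a$ and $q$ is a quadratic, known to the root, with Hessian $(\sigma_0+\dots+\sigma_a)I$. Such a problem is $\sigma_a$-strongly convex and $\bar\kappa\sigma_a$-smooth, where $\bar\kappa=\kappa+Q+1$. Problem (1) has depth $0$.

The root solves depth-$Q$ problems exactly. For $a<Q$ and a starting point $x_0$, it returns $x_0$ if $\nabla\Phi(x_0)=0$. Otherwise, it sets

$$
\sigma'=\sigma_{a+1},\qquad\chi=1+\sigma'/\sigma_a,\qquad\nu=\zeta\|\nabla\Phi(x_0)\|/\sigma_a,\qquad y_0=x_0.
$$

It then performs $T_a=\lceil2\sqrt\chi\ln(1/\zeta)\rceil$ steps of

$$
x_t=\hat\Pi(y_{t-1})+\nu\xi_t,\qquad y_t=x_t+\frac{\sqrt\chi-1}{\sqrt\chi+1}(x_t-x_{t-1}),\tag{7}
$$

with fresh standard Gaussian vectors $\xi_t$, and returns $x_{T_a}$.

Here $\hat\Pi(y)$ approximates the minimizer $\Pi(y)$ of $\Psi=\Phi+\frac{\sigma'}2\|\cdot-y\|^2$. Start from $u_0=y$. For $s=1,\dots,M$, form (6) with $u=u_{s-1}$ and the $s$th child of $S$. This is a depth-$(a+1)$ problem, and we solve it recursively from $u_{s-1}$ to obtain $u_s$. Set $\hat\Pi(y)=u_M$.

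*Correctness.* Let $x_\Phi$ minimize $\Phi$, and put $r=\|x_0-x_\Phi\|$ and $\eta=\epsilon/(10\sqrt{\bar\kappa})$. A call *fails* if its error exceeds $\eta r$. Let $p_a$ be the supremum, over fixed $S,q,x_0$ at depth $a$, of the failure probability. The probability is over the descendants of $S$ and the noise. Clearly $p_Q=0$.

Write $\mathrm{poly}$ for any bound $e^{O(\Lambda)}$ that is independent of $\zeta$. Each of $n$, $\bar\kappa$, $\chi$, and $1/\eta$ is at most $\mathrm{poly}$. Also, $\zeta r\le\nu\le\bar\kappa\zeta r$.

First fix $y$. Then $u_{s-1}$ is independent of the $s$th child and its descendants. The function $\sqrt{\mathcal E}$ is $\sqrt{\bar\kappa\sigma'/2}$-Lipschitz, and $\|u-\Pi(y)\|^2\le2\mathcal E(u)/\sigma'$. If the $s$th call does not fail, it follows that

$$
\sqrt{\mathcal E(u_s)}\le1.1\sqrt{\mathcal E(\hat u)}+0.1\sqrt{\mathcal E(u_{s-1})}.
$$

By Lemma 4, the conditional mean of the right side is at most $\frac12\sqrt{\mathcal E(u_{s-1})}$. Hence the event $\Omega$ that no call fails has probability at least $1-Mp_{a+1}$, and

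$$
\mathbb E\big[\|\hat\Pi(y)-\Pi(y)\|\mathbf 1_\Omega\big]\le\sqrt{\bar\kappa}\,\zeta^2\,\|y-\Pi(y)\|.\tag{8}
$$

Next consider the *ideal run*, which is (7) with $\Pi$ in place of $\hat\Pi$. It is the accelerated gradient method with additive errors, applied to the Moreau envelope of $\Phi$. This envelope is $\sigma'$-smooth and $\sigma'/\chi$-strongly convex. With $\lambda=(1-\chi^{-1/2})^{1/2}$, Proposition 4 of [23] gives

$$
\|x_t-x_\Phi\|\le\sqrt{2\chi}\,\lambda^tr+2\chi\nu\sum_{s=1}^t\lambda^{t-s}\|\xi_s\|.
$$

By Markov's inequality, the ideal run fails with probability at most $\mathrm{poly}\cdot\zeta$. It also satisfies $\mathbb E\|y_t-\Pi(y_t)\|\le\mathbb E\|y_t-x_\Phi\|\le\mathrm{poly}\cdot r$.

Conditionally on the lists, couple the real and ideal runs maximally at each step. The ideal run has the same law for every choice of descendants of $S$, so it is independent of them. Thus (8) applies at its iterates.

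Two Gaussians with covariance $\nu^2I$ and means $u,u'$ have total variation distance at most $\|u-u'\|/\nu$. The runs therefore first separate at any given step with probability at most $Mp_{a+1}+\mathrm{poly}\cdot\zeta$. Consequently,

$$
p_a\le T_aMp_{a+1}+\mathrm{poly}\cdot T_a\zeta,
$$

and so $p_0\le\mathrm{poly}\cdot\zeta\ln^{2Q}(1/\zeta)$. Taking $\zeta=e^{-C\Lambda}$ with $C$ large gives $p_0\le\delta/2$. Starting from zero and applying the safeguards of Algorithm 1, we obtain accuracy $\epsilon$.

*Cost.* For $a<Q$, the number of gradient evaluations of depth-$a$ lists is

$$
O\Big(\prod_{b\le a}T_bM\Big)=O\big(\Lambda^{2Q}\,2^{j_{a+1}}\sqrt{\sigma/\mu}\big).
$$

Each takes at most $2\cdot2^{-j_a}\ell$ rounds, and depth-$Q$ evaluations are local. Since $2^{j_{a+1}-j_a}\le4\ell^{1/Q}$, the bound follows from (4). All operations are coordinate-free. ∎

### E. Proof of Lemma 3

Let $\mathcal F_r$ be generated by the coins and the answers in the first $r$ phases. A query in either direction fixes a unitary matrix on one vector. By Haar invariance and induction over the queries, conditionally on $\mathcal F_r$,

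$$
W=K+Z+Z'.
$$

Here $K$ is the known partial isometry. The maps $Z$ and $Z'$ are independent Haar isometries between the unexplored subspaces of $U^*$ and of $V$, respectively. These subspaces have dimension at least $199m/200$.

Let $P$ and $P'$ project onto the domain and range of $Z$. The domain lies in $\ker K$ and in the first copy of $\mathbb C^m$. The range lies in $\ker K^*$ and in the second copy.

The laws of $Z$ and $Z'$ are invariant under multiplication by a phase. The mean-value property of holomorphic functions therefore gives

$$
\begin{aligned}
G&:=(I-\rho K)^{-1}=\mathbb E[(I-\rho W)^{-1}\mid\mathcal F_r],\\
G'&:=(I-\rho K-\rho Z)^{-1}=\mathbb E[(I-\rho W)^{-1}\mid\mathcal F_r,U].
\end{aligned}
$$

Suppose that phase $r+1$ queries $U$ and $U^*$; the other case is symmetric. This phase reveals no more than $U$ itself. The quantity in the lemma thus grows by at most $\mathbb E\|G'e-Ge\|^2$. It starts at $1$, so it suffices to bound this increment by a constant.

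*Step 1: An energy inequality.* For any vector $u$, we have $\rho KGu=Gu-u$. If $P_0$ projects onto $\ker K$, then

$$
\|P_0Gu\|^2=\|Gu\|^2-\|KGu\|^2\le\|Gu\|^2-\|Gu-u\|^2=2\operatorname{Re}(u^*Gu)-\|u\|^2.\tag{9}
$$

Apply (9) to $e$. Then apply its analogue for $K^*$ to each standard basis vector and sum. This yields

$$
\|PGe\|^2\le2|G_{11}|,\qquad\|GP'\|_F^2\le2\sum_{j=1}^{2m}|G_{jj}|.\tag{10}
$$

*Step 2: Feedback is weak.* Let $\Theta=\rho PGP'$. For $u\in\ker K^*$, we have $u^*Gu=\|u\|^2$, so (9) gives $\|\Theta\|\le\rho$.

Since $PP'=0$, we also have $\Theta=\rho^2PGKP'$. The map $KP'$ uses only the known part of $V$. Hence $\Theta$ has rank at most $k=\lfloor m/200\rfloor$.

For fixed unit vectors $u,v$ in the range and domain of $Z$, the probability that $|u^*Zv|>1/4$ is $(15/16)^{m'-1}$, where $m'=\operatorname{rank}Z$. Take $1/4$-nets, each of size at most $9^{2k}$, in the unit spheres of the row space and range of $\Theta$. A union bound gives

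$$
\Pr\big(\|\Theta Z\Theta\|>1/2\mid\mathcal F_r\big)\le9^{4k}(15/16)^{m'-1}\le2e^{-m/50}.
$$

Let $\Xi$ be the larger of $\|(I-\Theta Z)^{-1}\|$ and $\|(I-Z\Theta)^{-1}\|$. Always, $\Xi\le1/(1-\rho)\le m$. When $\|\Theta Z\Theta\|\le1/2$, the identity $(I-X)^{-1}=(I+X)(I-X^2)^{-1}$ gives $\Xi\le4$. Thus $\mathbb E[\Xi^4\mid\mathcal F_r]\le C$.

The resolvent identity gives

$$
PG'=(I-\Theta Z)^{-1}PG,\qquad G'P'=GP'(I-Z\Theta)^{-1}.\tag{11}
$$

*Step 3: The variance.* Haar measure on the unitary group of order $m'$ satisfies the Poincaré inequality $\operatorname{Var}\psi\le(C/m')\,\mathbb E\|\nabla\psi\|^2$ in the Frobenius metric. This follows from the logarithmic Sobolev inequality in [24, Theorem 5.16].

The derivative of $G'e$ in the direction $\dot Z=P'\dot ZP$ is $\rho G'\dot ZG'e$. Summing its squared norm over an orthonormal basis of tangent directions gives at most $2\|G'P'\|_F^2\|PG'e\|^2$. Apply the Poincaré inequality to each real coordinate of $G'e$. By (10) and (11),

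$$
\mathbb E\big[\|G'e-Ge\|^2\mid\mathcal F_r\big]\le\frac Cm\,|G_{11}|\sum_{j=1}^{2m}|G_{jj}|.\tag{12}
$$

*Step 4: The diagonal entries.* Each diagonal entry of $(I-\rho W)^{-1}$ has the law of $\sum_{t\ge0}\rho^{2t}(Y^t)_{11}$, where $Y$ is an $m\times m$ Haar unitary matrix. The terms are orthogonal by phase invariance.

For $t\ge1$, we have $\mathbb E|\operatorname{tr}Y^t|^2=\min\{t,m\}$ [25]. Invariance under conjugation then gives

$$
\mathbb E|(Y^t)_{11}|^2=\frac{\mathbb E|\operatorname{tr}Y^t|^2+m}{m(m+1)}\le\frac2m.
$$

By conditional Jensen, $\mathbb E|G_{jj}|^2\le1+2/(m(1-\rho))\le3$. The Cauchy–Schwarz inequality now bounds the expectation of (12) by a constant.

Finally, replacing $W$ by $W^*$ simply exchanges $U$ and $V$. ∎

### F. Proof of Theorem 3

Let $T$ be the number of rounds. Give one agent a single observation with $y=\pm1$, and give the other agents none. The two minimizers are nonzero and opposite. An agent at distance greater than $T$ cannot distinguish the two instances, so it cannot have accuracy $1/2$ on both. Hence $T\ge D\ge\Delta$.

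Put $s=(\theta\kappa/(w\Delta))^{1/3}$. It remains to prove $T\ge c\Delta s$, and we may assume that $s$ exceeds a large constant. Let $m=\lceil w\Delta s\rceil$. If $2wT>m/200$, we are done, so assume otherwise.

*The instance.* Identify $\mathbb R^{4m}$ with pairs $x=(p,q)\in\mathbb C^m\times\mathbb C^m$. Any further coordinates appear only in the regularizer. With $U,V,W$, and $e=(e_1,0)$ as in Lemma 3, set

$$
f_i=\frac L{8m}\|p-Uq\|^2\quad(i\in\mathcal A),\qquad f_i=\frac L{8m}\|p-Vq-e_1\|^2\quad(i\in\mathcal B).
$$

All other agents have no observations. Each displayed function consists of $2m$ real observations of squared norm $L/(2m)$, so Assumption 1 holds. With $\omega=\theta L/(4m)$,

$$
f(x)=\frac\omega2\|(I-W)x-e\|^2+\frac\mu2\|x\|^2.
$$

Define $\rho\in(0,1)$ by $(1-\rho)^2/\rho=\mu/\omega$. This ratio lies in $[4/s^2,\,8/s^2]$, so $1/m\le1/s\le1-\rho\le3/s$.

The Hessian of $f$ equals $(\omega/\rho)(I-\rho W)^*(I-\rho W)$. Solving the normal equations gives

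$$
(1+\rho)x^\star=\rho(I-\rho W)^{-1}e+e-(I-\rho W^*)^{-1}e.\tag{13}
$$

The law of $W$ is invariant under multiplication by a phase, so the vectors $W^te$, $t\in\mathbb Z$, are orthonormal in expectation. Therefore

$$
\mathbb E\|(1+\rho)x^\star\|^2=\frac{2\rho^2}{1-\rho^2}\ge cs.\tag{14}
$$

*The simulation.* We simulate the algorithm by a procedure of the kind in Lemma 3. Store the states of agents in $\mathcal A$ in the coordinates $(p,Uq)$, and those of agents in $\mathcal B$ in the coordinates $(p,Vq)$. Store all other states in the original coordinates.

In these coordinates, the initial states do not depend on $U$ or $V$. By Definition 2, each agent's draws can be simulated directly in its own coordinates. A vector crossing the boundary of $\mathcal A$ requires one product with $U$ or $U^*$. A vector crossing the boundary of $\mathcal B$ requires one product with $V$ or $V^*$. Scalars require none. There are at most $2wT\le m/200$ queries of each kind.

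An answer obtained at the boundary of $\mathcal B$ in round $t$ cannot affect a packet crossing the boundary of $\mathcal A$ before round $t+\Delta-1$. Within any window of $\Delta-1$ rounds, we may therefore make all queries to $U,U^*$ first, and all queries to $V,V^*$ afterwards. The simulation has

$$
R\le2\lceil T/(\Delta-1)\rceil\le4T/\Delta+2
$$

phases.

*Conclusion.* Since $\Delta\ge2$, some agent lies outside $\mathcal A\cup\mathcal B$. Its simulated output is $\mathcal F$-measurable. The conditional mean minimizes the mean squared error, so accuracy $1/2$ implies

$$
\mathbb E\big\|\mathbb E[x^\star\mid\mathcal F]\big\|^2\ge\tfrac34\,\mathbb E\|x^\star\|^2.
$$

By (13), (14), and Lemma 3, we obtain $C(1+R)\ge cs$. As $s$ is large, this gives

$$
T\ge c\Delta s=c\,(\theta\Delta^2\kappa/w)^{1/3}.\qquad∎
$$
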